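# Two Views Suffice Without Invertibility: Identifiability of Noisy Nonlinear Multiview Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory for multiview and self-supervised learning usually treats each view as an invertible nonlinear mixture of a shared and a private component. Invertibility fails when a view is noisy or shows only part of the content. Classical latent variable theory allows such views, but it needs a third view or a known noise structure. This work shows that two views can be enough, with unknown nonlinear mixing and private components of any dimension on compact latent manifolds.

Suppose that each value of the shared component has one regular, unambiguous observation in each view. These observations may have probability zero. We prove that every smooth model of minimal dimension that fits the data distribution recovers the joint law of the shared component and the views, up to a diffeomorphism. If the shared manifold is simply connected, no further constraint is needed. For analytic models, identifiability holds on an open and dense set of generators once each view has more coordinates than the shared component, under a constraint at a single data point per view. We also show that invertibility obstructs the identification of private components, whereas generic lossy views permit it. A finite-sample analysis gives polynomial rates for the first result.

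## 1 Introduction

Multiview learning looks for the information that two observations of one entity have in common. Lyu et al. (2022) formalized this goal by modeling each view as a nonlinear mixture of a shared component and an independent private component. They proved that maximizing latent correlation extracts the shared component up to an invertible map. Von Kügelgen et al. (2021) obtained a parallel result for data augmentation.

Both results assume that every view determines its latent components exactly. The shared component is then a deterministic function of either view. Sensor noise, occlusion and high-dimensional nuisance variables all destroy this property. Usually even the two views together leave the shared component uncertain. This raises a basic question: *Do two views still identify the shared component when it cannot be computed from the data?*

We give a positive answer. Our contributions are as follows.

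**(i) Shared Component Identification without Invertibility.** We replace invertibility by the existence of *pure observations*: for each value of the shared component, each view has one observation that only this value can produce. Under regularity conditions, every smooth model of minimal dimension that reproduces the data distribution is equivalent to the true one. The learned model is not assumed to have pure observations, and the latent dimensions need not be known.

**(ii) Generic Identifiability.** For analytic models, one regular extreme point per view is enough. This covers an open and dense set of generators whenever each view has more coordinates than the shared component, however large the private dimensions are.

**(iii) Private Component Identification.** The private component theorem of Lyu et al. (2022) fails as stated for private dimension at least two. We show that its conclusion holds for generic views that reveal the private component and lose part of the shared one.

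**(iv) Finite-Sample Analysis.** Identification in (i) is Hölder stable with explicit exponents. Fitting the empirical distribution therefore has sample complexity polynomial in the inverse accuracy.

The idea behind (i) is that the probability of landing near a pure observation decays with an exponent that counts latent dimensions. A learned model with no spare dimension can reproduce this decay only through isolated, nondegenerate preimages. These preimages cannot vanish as the observation moves. They trace a copy of the true shared manifold inside the learned one, and this copy must fill it.

**Notation.** Notation and proofs are in the supplementary materials.

## 2 Background: Invertibility and the Third View

Two views that are independent given a latent variable $z\sim\pi$ have the joint law

$$P=\int \mu^{(1)}_z\otimes\mu^{(2)}_z\,\pi(dz),\tag{1}$$

where $\mu_z^{(q)}$ is the conditional law of view $q$.

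• **Invertible views.** If each view determines $z$, the conditional laws for different $z$ live on disjoint sets. Features with $f^{(1)}(x^{(1)})=f^{(2)}(x^{(2)})$ are then exactly the functions of $z$. Latent correlation maximization searches for such features. If the supports for nearby values of $z$ overlap, continuous features of this kind are locally constant in $z$, and the argument fails.

• **The two-view ambiguity.** Let $\bar\mu^{(q)}=\int\mu_z^{(q)}\pi(dz)$. The substitution

$$\mu^{(1)}_z\to(1-\epsilon)\mu^{(1)}_z+\epsilon\bar\mu^{(1)},\qquad \mu^{(2)}_z\to\frac{\mu^{(2)}_z-\epsilon\bar\mu^{(2)}}{1-\epsilon}\tag{2}$$

leaves (1) unchanged. It moves noise from one view to the other. If the conditional laws have smooth positive densities on a fixed sphere, then so do the new ones for small $\epsilon$. By Moser (1965), both models are produced by smooth generators of the same dimensions. Hence some assumption is unavoidable.

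• **A third view.** The classical remedy is another conditionally independent measurement (Hu & Schennach, 2008; Allman et al., 2009). Paired data, such as images with captions, do not provide one.

## 3 Understanding Two Non-Invertible Views

### 3.1 Multiview Data as Noisy Nonlinear Mixtures

We use the generative model of Lyu et al. (2022), without invertibility:

$$x^{(q)}=g^{(q)}(z,c^{(q)})\in\mathbb R^{M_q},\qquad q=1,2.\tag{3}$$

**Assumption 1 (Group Independence).** The variables $z,c^{(1)},c^{(2)}$ are independent. They have positive densities on compact connected manifolds without boundary $\mathcal Z,\mathcal C_1,\mathcal C_2$, of dimensions $D,D_1,D_2\ge1$. The densities and generators are $C^\infty$.

Spheres, a common choice in self-supervised learning (Zimmermann et al., 2021), are the main example. Write $d=D+D_1+D_2$. We allow $D_q\gg M_q$, so $c^{(q)}$ can include full-rank noise that enters nonlinearly.

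**Assumption 2 (Pure Observations).** For $q=1,2$ there is a smooth function $(s,x)\mapsto F^{(q)}_s(x)$ on $\mathcal Z\times\mathbb R^{M_q}$ with the following property. For each $s\in\mathcal Z$, the function $F_s^{(q)}\circ g^{(q)}$ has a unique maximizer, this maximizer has shared coordinate $s$, and the Hessian there is nonsingular.

We normalize the maximum to $0$. The image $p^{(q)}(s)$ of the maximizer is the *pure observation* of $s$. Only $z=s$ can produce it. The functions $F^{(q)}_s$ are used in the analysis and are unknown to the learner.

The following generators satisfy Assumption 2; see Appendix F.

- **Invertible views.** Every embedding $g^{(q)}$.
- **Noise of any strength.** The map $Az+Bc$, with $z,c$ on unit spheres, $A$ injective and $B$ surjective. If $D_q\ge M_q$ in both views, the posterior of $z$ given the pair has a density almost surely.
- **One measurement per view.** The map $(c,\,c^\top z)$, with $z,c\in S^D$.
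- **Nonlinear distortions.** Every smooth, $C^2$-small perturbation of these maps, followed by any diffeomorphism.

Moreover, when $\mathcal Z=S^D$ and $M_q>D$, every generator can be made to satisfy the assumption by changing it on an event of arbitrarily small probability.

**Learning Goals.** A *learned model* is another model of the form (3), with its own compact connected boundaryless manifolds and independent latent variables. We require only $C^2$ generators and continuous positive densities, and we mark its ingredients with hats. It is *equivalent* to the true model if there is a $C^1$ diffeomorphism $\gamma:\mathcal Z\to\widehat{\mathcal Z}$ with

$$\gamma_\#\pi=\widehat\pi,\qquad \widehat\mu^{(q)}_{\gamma(z)}=\mu^{(q)}_z\quad\text{for all } z\in\mathcal Z,\ q=1,2.\tag{4}$$

Then $(\gamma(z),x^{(1)},x^{(2)})$ has the same law as $(\widehat z,\widehat x^{(1)},\widehat x^{(2)})$. In particular, the learned posterior given either view, or both, is the true posterior transported by $\gamma$. When the data determine $z$, this is the familiar statement $\widehat z=\gamma(z)$.

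### 3.2 A Distribution Matching-Based Learning Criterion

We consider

$$\text{minimize }(\widehat d,\widehat D)\text{ lexicographically}\qquad\text{subject to }\widehat P=P.\tag{5}$$

The criterion first minimizes the total number of latent dimensions, and then the number of shared ones. The second step excludes solutions such as $\widehat z=(z,c^{(1)})$. If the dimensions are known, (5) is plain distribution fitting.

### 3.3 Theoretical Understanding

**Theorem 1 (Shared Component Identification).** *Suppose that Assumptions 1 and 2 hold and that $\mathcal Z$ is simply connected. Every learned model with $\widehat P=P$ satisfies the following.*

*(a) $\widehat d\ge d$.*

*(b) If $\widehat d=d$, then $\widehat D\ge D$.*

*(c) If $\widehat d=d$ and $\widehat D=D$, then $\widehat D_q=D_q$ for $q=1,2$, and the learned model is equivalent to the true one.*

*Thus every solution of (5) is equivalent to the true model. For general $\mathcal Z$, statements (a)–(c) hold for every learned model in which some pair $(p^{(1)}(s),p^{(2)}(s))$ has a single latent preimage.*

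Spheres of dimension at least two are simply connected. On a torus an extra condition is needed, since a finite cover of $\mathcal Z$ gives another model of the same dimensions.

Assumption 2 concerns every value of $z$. For analytic models, a condition at one point can replace it. We call a model *analytic* if its manifolds, densities and generators are real analytic. Consider the following conditions on a view.

- **(R0)** The first coordinate of $g^{(q)}$ has a unique maximizer, with nonsingular Hessian.
- **(R1)** For $\xi$ near $e_1$, let $z(\xi)$ be the shared coordinate of the maximizer of $\xi^\top g^{(q)}$. The map $\xi\mapsto z(\xi)$ has rank $D$ at $e_1$.
- **(R2)** Finitely many polynomial moments of $\mu^{(q)}_z$ define an embedding of $\mathcal Z$.

**Theorem 2 (Generic Identifiability).** *Suppose that Assumption 1 holds and that the true model is analytic.*

*(a) Fix the latent distributions. If $M_q>D$, then (R0)–(R2) hold on a $C^2$-open and dense set of analytic generators $g^{(q)}$, for every $D_q\ge1$.*

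*(b) Suppose that both true views satisfy (R0)–(R2). Take any analytic learned model with $\widehat P=P$ whose views satisfy (R0). Then $\widehat D\ge D$. If $\widehat D=D$, the two models are equivalent.*

Condition (R0) is all that remains of the invertibility constraint on the learner. It concerns one observation per view, and no topological condition is needed.

We turn to the private component. Call a smooth map $k$, from a neighborhood of the range of $g^{(1)}$ to a manifold $\widehat{\mathcal C}_1$, a *private encoder* if

1. $k(x^{(1)})$ is independent of $x^{(2)}$, and
2. $c\mapsto k(g^{(1)}(z,c))$ is a diffeomorphism onto $\widehat{\mathcal C}_1$ for each $z$.

The second condition ensures that $z$ and the private code reconstruct the view.

**Theorem 3 (Private Component Identification).** *Suppose that Assumption 1 holds and that view 2 satisfies Assumption 2.*

*(a) If $g^{(1)}$ is an embedding and $D_1\ge2$, there is a private encoder whose output is independent of $z$ but is not a function of $c^{(1)}$.*

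*(b) Let $g^{(1)}(z,c)=\Psi(c,\varphi(z,c))$, where $\varphi$ takes values in $\mathbb R^r$ with $1\le r<D$, and $\Psi$ is any smooth embedding of $\mathcal C_1\times\mathbb R^r$. Put $m=(D_1+1)(D_1+r)+1$. Write $\varphi=\varphi_0+\theta$, where $\varphi_0$ is any smooth map and $\theta$ is a polynomial map of degree at most $2m-1$. For almost every $\theta$, every private encoder satisfies $k(x^{(1)})=\delta(c^{(1)})$ for a diffeomorphism $\delta$.*

The views in (b) show a viewpoint together with a partial measurement taken from it. Private encoders exist for them, since $c^{(1)}$ can be read from the view.

Part (a) also applies in the setting of Lyu et al. (2022). For example, let $c^{(1)}\sim\mathcal N(0,I_2)$, and let $\widehat c^{(1)}$ be its rotation by the angle $z_1$. This meets all their constraints and contradicts their Theorem 2, whose proof infers a vanishing derivative from statistical independence. An invertible view lets the encoder read $z$ and rotate accordingly. A lossy view prevents this.

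Finally, consider $N$ i.i.d. pairs with empirical law $P_N$. Fix learned latent manifolds of dimensions $D,D_1,D_2$. Let $\mathcal F$ be a class of learned models on them, whose generators have $C^3$ norm at most $L$ and whose log-densities have $C^1$ norm at most $L$. Let $\nu=\inf_{\mathcal F}W_1(P,\widehat P)$ be the approximation error.

**Theorem 4 (Sample Complexity).** *Suppose that Assumptions 1 and 2 hold and that $\mathcal Z$ is simply connected. There is a constant $C$, depending only on the true model, the manifolds and $L$, with the following property. Every model in $\mathcal F$ with $\varepsilon:=W_1(P,\widehat P)\le1/C$ admits a diffeomorphism $\gamma$ such that*

$$\max_{q}\sup_z W_1\big(\mu^{(q)}_z,\widehat\mu^{(q)}_{\gamma(z)}\big)\le C\varepsilon^{1/(d+3)},\qquad \|\gamma_\#\pi-\widehat\pi\|_{\rm TV}\le C\varepsilon^{1/(d+3)^2}.\tag{6}$$

*With probability at least $1-\eta$, every model that minimizes $W_1(P_N,\widehat P)$ over $\mathcal F$ to within $1/N$ satisfies*

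$$\varepsilon\le\nu+C\Big(N^{-1/d}+\sqrt{\log(1/\eta)/N}\Big).\tag{7}$$

Thus the pure observations are useful even though they are never sampled. The samples that fall near them carry enough information.

## 4 Implementation

**Fitting the Model.** The learned model has the decoder structure of variational CCA with private variables (Wang et al., 2016). Theorem 1 applies to any training objective whose optimum matches the data distribution. Theorem 4 applies to approximate fits, however they were obtained.

**Unbounded Sensor Noise.** The observed distribution need not have a boundary.

**Proposition 1.** *Suppose that both models add independent, centered Gaussian noise of unknown covariance to the pair of views. If the noisy laws agree, then the covariances agree and $\widehat P=P$. Hence Theorems 1 and 2 still apply.*

**The Role of Latent Correlation.** A pair of nonlinear canonical variates with nonzero correlation satisfies

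$$f^{(1)}(x^{(1)})\propto\mathbb E[e(z)\mid x^{(1)}],\qquad e(z)=\int f^{(2)}\,d\mu^{(2)}_z.$$

For noisy views, a correlation-based embedding is therefore a posterior average. If $e$ is continuous, Lemma 2 below shows that local averages of this conditional expectation near $p^{(1)}(s)$ converge to $e(s)$. The embedding blurs the shared component in the bulk of the data and resolves it at the pure observations.

## 5 Related Work - Multiview Identifiability and Mixture Models

Most nonlinear multiview results require each view to determine the shared component (von Kügelgen et al., 2021; Lyu et al., 2022; Daunhawer et al., 2023; Karakasis & Sidiropoulos, 2023; Yao et al., 2024). Kong et al. (2023) and Zheng et al. (2025) weaken this to joint invertibility of the views, with conditions on Jacobian supports. Gresele et al. (2019) and Han et al. (2026) allow noisy latent variables, but they keep invertible mixing and use componentwise structure or specific distribution families. Our setting allows both the mixing and the noise to be nonparametric, and the pair need not determine $z$.

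For additive noise, two measurements can suffice (Kotlarski, 1967; Gassiat et al., 2022). Proposition 1 is an elementary deconvolution statement of this kind. For general conditional laws, Hu & Schennach (2008) and Allman et al. (2009) use three observed variables. D'Haultfœuille & Février (2015) identify continuous mixtures from supports that move with the latent variable, using three measurements.

Pure observations are a continuous version of separability in nonnegative matrix factorization and of anchor words (Donoho & Stodden, 2003; Arora et al., 2012). For finite mixtures, Vandermeulen & Scott (2019) prove two-sample identifiability under a related irreducibility condition. In the finite case, counting components limits what a competing factorization can do. A continuum of components offers no such count, and the main step of Theorem 1 supplies a replacement.

The fact that degenerate extrema carry more volume than nondegenerate ones is standard in singular learning theory (Watanabe, 2009). Kivva et al. (2022) combine a weak, local injectivity condition with analytic continuation for piecewise affine images of Gaussian mixtures. Theorem 2 uses a similar principle.

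Theorem 3(a) uses the measure-preserving transformations known from nonlinear ICA (Hyvärinen & Pajunen, 1999). Theorem 3(b) can be read as a uniqueness result for ancillary statistics, which are not unique in general (Basu, 1959).

## 6 Conclusion

We showed that two views can identify a shared component that neither view, nor the pair, determines. Under a pure observation condition, distribution fitting with minimal dimensions is enough, and the identification is Hölder stable. For analytic models, identifiability is generic under a one-point constraint.

Several limitations remain. The latent manifolds are compact and have no boundary. The constant in Theorem 4 is not explicit, and its exponents are not claimed to be optimal. Theorem 2 comes with no rate, and we do not know whether $M_q>D$ is necessary. The work is theoretical and does not address how to reach a global optimum of the fitting problem.

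---

# Supplementary Materials

## A Notation and Two Lemmas

Manifolds are smooth submanifolds of Euclidean spaces, with the induced metric and volume. Polynomials are taken in the ambient coordinates. We write $a_+=\max(a,0)$, $\gamma_\#$ for pushforward, $J$ for a Jacobian, and $W_1$ for the Wasserstein-1 distance. The symbol $\pi$ also denotes the density of $\pi$. A maximizer is *nondegenerate* if its Hessian is nonsingular.

Let $G(z,c^{(1)},c^{(2)})=(x^{(1)},x^{(2)})$ be the joint generator. The latent space is compact and its density is positive, so the support of $P$ is the range of $G$. The same holds for learned models.

We use two standard results.

- **Invariance of domain.** A continuous injection from a $D$-manifold to a $\widehat D$-manifold requires $\widehat D\ge D$. It is an open map if $\widehat D=D$.
- **Parametric transversality** (Hirsch, 1976, Ch. 3). Let $H(\theta,u)\in\mathbb R^e$ be smooth, with $u$ in an $n$-manifold, and let $\partial_\theta H$ be surjective at every zero. For almost every $\theta$, the zero set of $H(\theta,\cdot)$ is empty or a manifold of dimension $n-e$. In particular, it is empty if $n<e$.

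**Lemma 1 (Mass near a maximum).** *Let $u$ have a continuous positive density $\rho$ on a compact $n$-manifold without boundary. Let $\phi$ be $C^2$ with maximum $0$, and put $V(t)=\mathbb E(\phi(u)+t)_+$.*

*(a) For $0<t\le t_0$ we have $V(t)\ge\kappa t^{1+n/2}$. Here $\kappa>0$ depends only on the manifold, $t_0$, a lower bound on $\rho$, and an upper bound on $\|\phi\|_{C^2}$.*

*(b) If some maximizer is degenerate, then $V(t)/t^{1+n/2}\to\infty$ as $t\to0$.*

*(c) Suppose that all maximizers $u_1,\dots,u_k$ are nondegenerate, with Hessians $-H_j$. Define their weights by*

$$a_j=\rho(u_j)\int_{\mathbb R^n}\big(1-\tfrac12v^\top H_jv\big)_+dv\in(0,\infty).$$

*Let $\phi_i\to\phi$ in $C^2$, let $\rho_i\to\rho$ uniformly, and let $0<t_i\to0$. For large $i$, $\phi_i$ has a unique critical point near each $u_j$. It is a nondegenerate local maximum, with some value $h_{ij}$, and*

$$\mathbb E_{\rho_i}(\phi_i+t_i)_+=\sum_{j=1}^k(a_j+o(1))\,(t_i+h_{ij})_+^{1+n/2}.$$

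*In particular, $V(t)\sim t^{1+n/2}\sum_ja_j$.*

*Proof.* (a) Near a maximizer, $\phi\ge-B\,\mathrm{dist}^2$ for a constant $B$ controlled by $\|\phi\|_{C^2}$. Thus $\phi+t\ge t/2$ on a ball of radius of order $\sqrt t$.

(b) Use normal coordinates at a maximizer $u_0$ with Hessian $-H$. Then $\phi(\sqrt t\,v)/t\to-\frac12v^\top Hv$. Fatou's lemma gives

$$\liminf_{t\to0} \frac{V(t)}{t^{1+n/2}}\ge\rho(u_0)\int\big(1-\tfrac12v^\top Hv\big)_+dv.$$

The integral is infinite if $H$ is singular.

(c) The critical points $u_{ij}\to u_j$ exist and are unique by strict concavity near $u_j$. The sets $\{\phi_i>-t_i\}$ lie in balls around the $u_j$ whose radii tend to zero. On any such shrinking balls, uniformly,

$$\phi_i(u)=h_{ij}-\big(\tfrac12+o(1)\big)(u-u_{ij})^\top H_j(u-u_{ij}),\qquad \rho_i(u)=\rho(u_j)+o(1).$$

Let the radii tend to zero slowly enough, and integrate the resulting upper and lower quadratic bounds. ∎

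**Lemma 2 (Reading a conditional law).** *In any model, let $F$ be continuous and let $F\circ g^{(1)}$ have maximum $0$. Suppose that all its maximizers have shared coordinate $s$. Put $K_t=(F(x^{(1)})+t)_+$. For continuous $h$ and $f$, as $t\to0$,*

$$\frac{\mathbb E[K_t\,h(z)]}{\mathbb E K_t}\to h(s),\qquad \frac{\mathbb E[K_t\,f(x^{(2)})]}{\mathbb E K_t}\to\int f\,d\mu_s^{(2)}.$$

*The same holds with the views exchanged.*

*Proof.* We have $\mathbb EK_t>0$. By compactness, the values of $z$ compatible with $K_t>0$ shrink to $s$. This gives the first limit. For the second, use conditional independence and take $h(z)=\int f\,d\mu_z^{(2)}$. ∎

## B Proof of Theorem 1

Define $\Phi_s(x^{(1)},x^{(2)})=F^{(1)}_s(x^{(1)})+F^{(2)}_s(x^{(2)})$. The maps $G$ and $\widehat G$ have the same range. On this range, $\Phi_s\le0$, with equality only at $(p^{(1)}(s),p^{(2)}(s))$.

**Step 1: The total dimension.** The function $\Phi_s\circ G$ has a unique maximizer, which is nondegenerate. By Lemma 1(c),

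$$\int(\Phi_s+t)_+\,dP\sim a(s)\,t^{1+d/2},\tag{8}$$

where $a$ is positive and continuous on $\mathcal Z$. Computed in the learned model, the same integral is at least $\kappa t^{1+\widehat d/2}$, by Lemma 1(a). Hence $\widehat d\ge d$, which proves (a). The same argument for a single view gives

$$\widehat D+\widehat D_q\ge D+D_q.\tag{9}$$

Assume from now on that $\widehat d=d$. By (8) and Lemma 1(b), every maximizer of $\Phi_s\circ\widehat G$ is nondegenerate. There are therefore finitely many. By Lemma 1(c), their weights sum to $a(s)$.

**Step 2: Maximizers cannot disappear.** Fix $s_0$, and let $u_1,\dots,u_k$ be the maximizers of $\Phi_{s_0}\circ\widehat G$. The implicit function theorem continues them to disjoint $C^1$ branches $u_j(s)$ of nondegenerate local maxima. Their weights $a_j(s)$ are positive and continuous.

By compactness, for $s$ near $s_0$ every global maximizer lies on one of these branches. Let $I(s)$ index the branches that are global maximizers. Then

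$$\sum_{j\in I(s)}a_j(s)=a(s)\ \longrightarrow\ a(s_0)=\sum_{j=1}^ka_j(s_0)\qquad\text{as }s\to s_0.$$

Omitting a branch would lower the left side by an amount bounded away from zero. So $I(s)=\{1,\dots,k\}$ near $s_0$.

It follows that $\{(s,u):\Phi_s(\widehat G(u))=0\}$ is a finite covering space of $\mathcal Z$. If $\mathcal Z$ is simply connected, the covering is trivial. If one fiber is a single point, it has one sheet. In either case there is a global $C^1$ section $s\mapsto(\gamma(s),b_1(s),b_2(s))$, which satisfies

$$\widehat g^{(q)}(\gamma(s),b_q(s))=p^{(q)}(s),\qquad q=1,2.\tag{10}$$

**Step 3: The section fills the learned shared manifold.** We claim that

$$\widehat g^{(1)}(\gamma(s'),c)=p^{(1)}(s)\ \text{ for some }c\quad\Longrightarrow\quad s'=s.\tag{11}$$

Indeed, in this case $\widehat G(\gamma(s'),c,b_2(s'))=(p^{(1)}(s),p^{(2)}(s'))$. This pair is in the range of $G$, so a single true value $z$ produces both pure observations. Thus $s=z=s'$. The same claim holds for view 2.

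By (10) and (11), $\gamma$ is injective. Invariance of domain gives $\widehat D\ge D$, which proves (b).

Now let $\widehat D=D$. Then (9) and $\widehat d=d$ give $\widehat D_q=D_q$. The image of $\gamma$ is open and compact, and $\widehat{\mathcal Z}$ is connected. Hence $\gamma$ is a bijection.

**Step 4: The conditional laws.** Since $\gamma$ is onto, (11) shows that every learned preimage of $p^{(1)}(s)$ has shared coordinate $\gamma(s)$. Apply Lemma 2 with $F=F_s^{(1)}$ in both models. The ratio $\mathbb E[K_tf(x^{(2)})]/\mathbb EK_t$ depends only on $P$, so the two limits agree. Thus $\widehat\mu^{(2)}_{\gamma(s)}=\mu^{(2)}_s$. Exchanging the views gives $\widehat\mu^{(1)}_{\gamma(s)}=\mu^{(1)}_s$.

**Step 5: The prior.** By the change of variables formula for an injective $C^1$ map, $(\gamma^{-1})_\#\widehat\pi$ has the continuous density

$$w(z)=\widehat\pi(\gamma(z))\,|\det J_\gamma(z)|\,/\,\pi(z)$$

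with respect to $\pi$. By Step 4, the learned model's value of $\mathbb EK_t$ equals the true model's value of $\mathbb E[K_tw(z)]$. Since $\widehat P=P$, we get $\mathbb E[K_tw(z)]=\mathbb EK_t$. Lemma 2 now gives $w(s)=1$ for every $s$.

Therefore $\gamma_\#\pi=\widehat\pi$, and $J_\gamma$ is nonsingular everywhere. So $\gamma$ is a diffeomorphism and (4) holds. ∎

## C Proof of Theorem 2

### C.1 Proof of part (a)

Drop the index $q$. Under (R0), let $u_*$ be the maximizer of the first coordinate $g_1$, and let $-H$ be its Hessian. For $\xi$ near $e_1$, the maximizer $u(\xi)$ of $\xi^\top g$ is unique and smooth in $\xi$. At $e_1$,

$$\partial u/\partial\xi_j=H^{-1}\nabla g_j(u_*).\tag{12}$$

Hence (R0) and (R1) together are $C^2$-open. Condition (R2) is open because embeddings of a compact manifold are $C^1$-open. Polynomial maps are $C^2$-dense among smooth maps. It therefore suffices to show that each of these two open sets is dense among smooth generators.

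**Density of (R0) and (R1).** Choose a maximizer $u_*$ of $g_1$ and replace $g_1$ by $g_1-\epsilon|u-u_*|^2$. This gives (R0). The gradients $\nabla g_2(u_*),\dots,\nabla g_M(u_*)$ can be perturbed freely. Since $M-1\ge D$, (12) shows that an arbitrarily small perturbation gives (R1).

**Density of (R2).** Write $y=g_1$. Fix distinct points $c_0,\dots,c_{D+1}\in\mathcal C$. The smooth map

$$z\mapsto\big(y(z,c_j)-y(z,c_0)\big)_{j=1}^{D+1}$$

has a null image in $\mathbb R^{D+1}$. Adding small bump functions of $c$ translates this image off the origin. We may thus assume that $y(z,\cdot)$ is nonconstant for every $z$. As $\mathcal C$ is connected, the support of the conditional law of $y$ is then a nontrivial interval.

Let $k=2D+1$. For a small affine map $\alpha$ from the ambient space of $\mathcal Z$ to $\mathbb R^k$, replace $y$ by $y+\sum_{j=1}^k\alpha_j(z)y^{j-1}$. The vector of its first $k$ conditional moments has the form $e(z)=\Lambda(z,\alpha(z))$, with $\Lambda$ smooth. At $\alpha=0$,

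$$\partial\Lambda_i/\partial\alpha_j=i\,\mathbb E[y^{i+j-2}\mid z].$$

The moment matrix on the right is positive definite, so this derivative is nonsingular. By compactness it remains nonsingular for small $\alpha$.

For $z\ne z'$, we can vary $\alpha(z)$ freely while fixing $\alpha(z')$. For a tangent vector $v\neq0$, we can vary $J_\alpha v$ freely while fixing $\alpha(z)$. Parametric transversality therefore applies to each of the systems

$$e(z)-e(z')=0\quad(z\ne z'),\qquad\qquad J_e(z)v=0\quad(v\ne0).$$

Each has $2D$ unknowns and $2D+1$ equations. For almost every small $\alpha$, neither has a solution. Then $e$ is an injective immersion of a compact manifold, and so it is an embedding. ∎

### C.2 Proof of part (b)

**Step 1: Local agreement.** For $\xi$ in a small open neighborhood $\Xi$ of $e_1$, both $\xi^\top g^{(1)}$ and $\xi^\top\widehat g^{(1)}$ have unique maximizers, which depend smoothly on $\xi$. Let $z(\xi)$ and $\widehat z(\xi)$ be their shared coordinates. Shrink $\Xi$ so that $z(\cdot)$ has rank $D$ throughout.

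The two maximum values agree, because the supports do. Apply Lemma 2 to $\xi^\top x$ minus this common value. We obtain

$$\widehat\mu^{(2)}_{\widehat z(\xi)}=\mu^{(2)}_{z(\xi)},\qquad\xi\in\Xi.\tag{13}$$

Let $e$ be the moment embedding of the true view 2 given by (R2). Let $\widehat e$ consist of the same moments in the learned model. Both maps are analytic, and $\widehat e\circ\widehat z=e\circ z$ has rank $D$. Hence $\widehat D\ge D$.

Assume $\widehat D=D$. Then $\widehat z(\cdot)$ is a submersion, and $O=\widehat z(\Xi)$ is open.

**Step 2: Continuation.** The set $e(\mathcal Z)$ is a compact analytic submanifold. The interior of $\widehat e^{-1}(e(\mathcal Z))$ contains $O$. It is also closed: near a limit point, the local analytic equations of $e(\mathcal Z)$, composed with $\widehat e$, vanish on an open set and hence identically. So this interior is all of $\widehat{\mathcal Z}$.

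Define the analytic map $\beta_2=e^{-1}\circ\widehat e$. By (13), $\widehat\mu^{(2)}_v=\mu^{(2)}_{\beta_2(v)}$ for $v\in O$. Every polynomial moment of either side is analytic in $v$, and moments determine compactly supported laws. The identity therefore holds for all $v\in\widehat{\mathcal Z}$.

Exchanging the views gives an analytic map $\beta_1$ with $\widehat\mu^{(1)}_v=\mu^{(1)}_{\beta_1(v)}$ for all $v$.

**Step 3: The two maps coincide.** Fix $\xi\in\Xi$. The support of $\widehat\mu^{(1)}_v$ attains the overall maximum of $\xi^\top x$ exactly when $v=\widehat z(\xi)$. The support of $\mu^{(1)}_s$ attains it exactly when $s=z(\xi)$. Consequently,

$$\beta_1^{-1}(z(\xi))=\{\widehat z(\xi)\}.\tag{14}$$

Also $\beta_2(\widehat z(\xi))=z(\xi)$ by (13). So $\beta_1=\beta_2$ on $O$, and by analyticity everywhere. Call this map $\beta$.

Let $U=z(\Xi)$, which is open. By (14) and the rank condition, $\beta:O\to U$ is a diffeomorphism and $\beta^{-1}(U)=O$.

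**Step 4: The prior and global invertibility.** On $U$, the measure $\beta_\#\widehat\pi$ has a continuous density $w$ with respect to $\pi$. Take the weight $K_t$ used in Step 1. For small $t$, the function $s\mapsto\int K_t\,d\mu_s^{(1)}$ is supported in $U$. Equality of the observed laws thus gives $\mathbb E[K_tw(z)]=\mathbb EK_t$. By Lemma 2, $w=1$ on $U$. Therefore

$$\widehat\pi(v)^2=\pi(\beta(v))^2\,\det\!\big(J_\beta(v)^\top J_\beta(v)\big),\qquad v\in O.$$

Both sides are analytic, so the identity holds everywhere. Since $\widehat\pi>0$, the map $\beta$ is a local diffeomorphism between compact connected manifolds, and hence a covering map. By (14) it has one sheet. The displayed identity now says that $\beta_\#\widehat\pi=\pi$. Thus $\gamma=\beta^{-1}$ satisfies (4). ∎

## D Proof of Theorem 3

**Part (a).** In a chart of $\mathcal C_1$, let $\rho$ be the density of $c^{(1)}$ and let $\chi$ be a nonzero bump function. The vector field $v=\rho^{-1}(\partial_2\chi,-\partial_1\chi,0,\dots,0)$ satisfies $\operatorname{div}(\rho v)=0$. Its flow $R_\tau$ therefore preserves the law of $c^{(1)}$.

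Take a nonconstant smooth function $\tau(z)$ and set $k(g^{(1)}(z,c))=R_{\tau(z)}(c)$. Since $g^{(1)}$ is an embedding, $k$ is well defined and extends smoothly to a tubular neighborhood. Given $(z,c^{(2)})$, its output always has the law of $c^{(1)}$. The output is thus independent of $z$ and of $x^{(2)}$. It is not a function of $c^{(1)}$, since $v\not\equiv0$ and $\tau$ ranges over an interval.

**Part (b). Step 1: A generic property of $\varphi$.** Polynomials of degree $2m-1$ can have arbitrary values and gradients at $m$ distinct points $u_1,\dots,u_m$. To see this, use affine multiples of $\prod_{j\ne i}|u-u_j|^2$.

Work in one of finitely many charts of $\mathcal C_1$. Take as unknowns a point $c$, a vector $y\in\mathbb R^r$, matrices $A\in\mathbb R^{D_1\times D_1}$ and $0\ne B\in\mathbb R^{D_1\times r}$, and distinct points $z_1,\dots,z_m$. Consider

$$\varphi(z_i,c)=y,\qquad\det\big(A+B\,\partial_c\varphi(z_i,c)\big)=1,\qquad i=1,\dots,m.\tag{15}$$

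At a solution, the derivative of the $i$th determinant with respect to $\partial_c\varphi(z_i,c)$ is

$$E\mapsto\operatorname{tr}\big((A+B\,\partial_c\varphi(z_i,c))^{-1}BE\big).$$

This is nonzero because $B\ne0$. So parametric transversality applies. For almost every $\theta$, the solution set of (15) is empty or has dimension

$$(D_1+1)(D_1+r)+mD-m(r+1)=m(D-r)-1.\tag{16}$$

At any fixed point, $\partial_z\varphi$ has rank $r$ for almost every $\theta$. By Fubini's theorem, for almost every $\theta$ it has rank $r$ on a dense set. Fix a $\theta$ with both properties.

**Step 2: Independence constrains a determinant.** Let $k$ be a private encoder. Put $\widetilde k=k\circ\Psi$ and $T_z(c)=\widetilde k(c,\varphi(z,c))$.

Apply Lemma 2 with the pure observations of view 2. Since $k(x^{(1)})$ is independent of $x^{(2)}$, the law of $T_z(c^{(1)})$ is the same for every $z$. As $T_z$ is a diffeomorphism, this law has a smooth positive density $\widehat\rho$. In charts, with $y=\varphi(z,c)$, the change of variables formula gives

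$$\big|\det\big(\partial_c\widetilde k(c,y)+\partial_y\widetilde k(c,y)\,\partial_c\varphi(z,c)\big)\big|=\frac{\rho(c)}{\widehat\rho(\widetilde k(c,y))}.\tag{17}$$

The right side depends only on $(c,y)$.

**Step 3: Conclusion.** Suppose that $\partial_zT_z(c)\ne0$ somewhere. Then $\partial_y\widetilde k(c,\varphi(z,c))\neq0$ on an open set of $(z,c)$. Choose a point of this set where $\partial_z\varphi$ has rank $r$, and fix the corresponding $(c,y)$.

The level set $\{z:\varphi(z,c)=y\}$ contains a connected submanifold $Y$ of dimension $D-r\ge1$. By (17), the determinant is a nonzero constant on $Y$. Rescale one row of $(\partial_c\widetilde k,\partial_y\widetilde k)$ to make this constant $1$, and call the result $(A,B)$.

Every $m$-tuple of distinct points of $Y$ now solves (15). These tuples form a manifold of dimension $m(D-r)$, which contradicts (16). Hence $\partial_zT_z\equiv0$. Since $\mathcal Z$ is connected, $T_z$ is a single diffeomorphism $\delta$. ∎

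## E Proof of Theorem 4

Suppose that (6) fails for every constant. Then there are models in $\mathcal F$, indexed by $n$, with $\varepsilon_n\le1/n$, for which (6) fails with $C=n$. By Theorem 1, $\varepsilon_n>0$.

By the Arzelà–Ascoli theorem, along a subsequence the generators $G_n$ converge in $C^2$ and the log-densities converge uniformly. The limit is a learned model with law $P$, so Appendix B applies to it. We prove (6) for large $n$ with a constant independent of $n$, which is a contradiction. Below, $C$ and $\kappa$ denote such constants.

Set $t_n=\varepsilon_n^{2/(d+3)}$, so that

$$\varepsilon_n/t_n^{1+d/2}=\sqrt{t_n},\qquad \varepsilon_n^{2/(d+2)}=o(t_n).\tag{18}$$

All observed laws are supported in one fixed ball, and norms of test functions are taken on that ball.

**Step 1: Maxima nearly agree.** For test functions $\Phi$ with uniformly bounded $C^2$ norm,

$$|\max\Phi\circ G-\max\Phi\circ G_n|\le C\varepsilon_n^{2/(d+2)}=o(t_n).\tag{19}$$

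To see this, let $b$ be the smaller maximum and let $h$ be the gap. The Lipschitz function $(\Phi-b)_+$ has mean zero in one model. By Lemma 1(a), its mean in the other is at least $\kappa h^{1+d/2}$. Hence $h^{1+d/2}\le C\varepsilon_n$.

**Step 2: The learned model has nearly pure observations.** By Step 2 of Appendix B, the maximizers of $\Phi_s$ in the limit model form global sections $u_1(s),\dots,u_k(s)$. Their weights satisfy $\sum_ja_j(s)=a(s)$.

For large $n$, the implicit function theorem gives nearby sections $u_{nj}(s)$ of nondegenerate local maxima of $\Phi_s\circ G_n$. They converge to $u_j$ in $C^1$. They are bounded in $C^2$ because the $G_n$ are bounded in $C^3$.

Let $\gamma_n$ be the shared coordinate of $u_{n1}$. Its limit is a diffeomorphism by Appendix B. So $\gamma_n$ is a diffeomorphism for large $n$.

Let $h_{nj}(s)=\Phi_s(G_n(u_{nj}(s)))$. By (19), $h_{nj}(s)\le o(t_n)$ uniformly in $s$. For any sequence $s_n\to s$, compare the means of $(\Phi_{s_n}+t_n)_+$ in the two models. Lemma 1(c) and (18) give

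$$\sum_j\big(a_j(s)+o(1)\big)\Big(1+\frac{h_{nj}(s_n)}{t_n}\Big)_+^{1+d/2}=\sum_ja_j(s)+o(1).$$

Each power on the left is at most $1+o(1)$, and each weight is positive. So every $h_{nj}(s_n)/t_n$ tends to zero. By compactness of $\mathcal Z$, for large $n$ we have $h_{n1}(s)\ge-t_n$ for all $s$.

By (19), each of the two summands of $\Phi_s$ is at most $o(t_n)$ on the range of $G_n$. Therefore

$$F_s^{(1)}\ge-2t_n\ \text{ and }\ F_s^{(2)}\ge-2t_n\quad\text{at }G_n(u_{n1}(s)).\tag{20}$$

**Step 3: These observations locate the learned shared component.** By Assumption 2 and compactness,

$$F_s^{(q)}(g^{(q)}(z,c))\le-\kappa\,\mathrm{dist}(z,s)^2.\tag{21}$$

Suppose that $F_s^{(1)}(g_n^{(1)}(\gamma_n(s'),c))\ge-t_n$ for some $c$. Combine this $c$ with the second private coordinate of $u_{n1}(s')$. By (20), the maximum of $F_s^{(1)}+F^{(2)}_{s'}$ in model $n$ is at least $-3t_n$. By (21), its maximum in the true model is at most $-\kappa\,\mathrm{dist}(s,s')^2/2$. So (19) gives

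$$\mathrm{dist}(s,s')\le C\sqrt{t_n}.\tag{22}$$

**Step 4: The conditional laws.** Let $f$ be 1-Lipschitz with $f(0)=0$, and put $K=(F_s^{(1)}(x^{(1)})+t_n)_+$. Consider the ratio $\mathbb E[Kf(x^{(2)})]/\mathbb EK$ in both models.

The conditional laws are uniformly Lipschitz in the shared variable with respect to $W_1$. By (21), the true ratio is within $C\sqrt{t_n}$ of $\int f\,d\mu^{(2)}_s$. By (22), the ratio in model $n$ is within $C\sqrt{t_n}$ of $\int f\,d\mu^{(2)}_{n,\gamma_n(s)}$.

The functions $K$ and $Kf$ are uniformly Lipschitz, and $\mathbb EK\ge\kappa t_n^{1+d/2}$ in the true model. By (18), the two ratios differ by at most $C\sqrt{t_n}$. Taking the supremum over $f$ gives

$$W_1\big(\mu_s^{(2)},\mu^{(2)}_{n,\gamma_n(s)}\big)\le C\sqrt{t_n}=C\varepsilon_n^{1/(d+3)}.$$

The same argument applies with the views exchanged.

**Step 5: The prior.** Let $w_n$ be the density of $(\gamma_n^{-1})_\#\pi_n$ with respect to $\pi$. These densities are uniformly Lipschitz, since the $\gamma_n$ are bounded in $C^2$.

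For $0<\tau\le1$, put $K_\tau=(F_s^{(1)}(x^{(1)})+\tau)_+$. The mean of $K_\tau$ in model $n$ is within $C\varepsilon_n$ of the true mean $\mathbb EK_\tau$. By Step 4, it is also within $C\sqrt{t_n}$ of the true mean $\mathbb E[K_\tau w_n(z)]$. Divide by $\mathbb EK_\tau\ge\kappa\tau^{1+d/2}$ and use (21):

$$|w_n(s)-1|\le C\sqrt\tau+C\sqrt{t_n}\,\tau^{-1-d/2}.$$

The choice $\tau=t_n^{1/(d+3)}$ gives $\|w_n-1\|_\infty\le C\varepsilon_n^{1/(d+3)^2}$. This completes the proof of (6).

**Step 6: Sampling error.** By the triangle inequality, an approximate minimizer satisfies

$$\varepsilon\le\nu+2W_1(P_N,P)+1/N.$$

The support of $P$ is a Lipschitz image of a compact $d$-manifold, so it can be covered by $O(r^{-d})$ balls of radius $r$. For $d\ge3$, this implies $\mathbb EW_1(P_N,P)=O(N^{-1/d})$ (Boissard & Le Gouic, 2014). Changing one sample changes $W_1(P_N,P)$ by $O(1/N)$. McDiarmid's inequality now gives (7). ∎

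## F Additional Notes on Assumption 2

**Invertible views.** Fix $c_0$ and take $F_s(x)=-|x-g(s,c_0)|^2$.

**Noise of any strength.** For $g=Az+Bc$, put $\xi_s=A(A^\top A)^{-1}s$. Then $\xi_s^\top g=s^\top z+(B^\top\xi_s)^\top c$, and $B^\top\xi_s\neq0$. A nonzero linear function on a sphere has a unique maximizer, which is nondegenerate. So $F_s(x)=\xi_s^\top x-1-|B^\top\xi_s|$ works.

**One measurement per view.** Take $F_s(c,y)=s^\top c+y-2$. Its composition with $g$ equals $-\frac12|s-c|^2-\frac12|c-z|^2$.

**Nonlinear distortions.** After a smooth, $C^2$-small change of $g$, the function $F_s\circ g$ still has a unique nondegenerate maximizer. Its shared coordinate is a smooth function of $s$ that is $C^1$-close to the identity, and hence a diffeomorphism. Reindex the family by its inverse and subtract the maximum value. For a diffeomorphism $\Psi$ of the observation space, use $F_s\circ\Psi^{-1}$.

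**Changes on a rare event.** Let $\mathcal Z=S^D\subset\mathbb R^{M_q}$, let $g_0$ be any smooth generator, and let $R>\sup|g_0|$. Take a smooth function $\chi:\mathcal C_q\to[0,1]$ with arbitrarily small support, which equals $1$ only at one nondegenerate maximizer. Put $g=(1-\chi)g_0+\chi Rz$ and $F_s(x)=s^\top x-R$. Then

$$F_s\circ g=(1-\chi)(s^\top g_0-R)+\chi R\,(s^\top z-1).$$

This function is nonpositive. It vanishes only when $\chi=1$ and $z=s$, and it decreases quadratically from that point.

## G Proof of Proposition 1

Let $y=x+e$, where $x$ is bounded and $e\sim\mathcal N(0,\Sigma)$ is independent of $x$. For every $\xi$,

$$\lambda^{-2}\log\mathbb E\,\exp(\lambda\xi^\top y)\to\tfrac12\xi^\top\Sigma\xi\qquad\text{as }\lambda\to\infty.$$

So the law of $y$ determines $\Sigma$. Dividing the characteristic function of $y$ by that of $e$, which never vanishes, determines the law of $x$. ∎
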